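# Manipulation-Robust Collaborative Filtering without a Model of the Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collaborative filtering system learns from ratings of which an unknown part is fake. Yan and Van Roy showed that linear algorithms limit the resulting distortion, and asked for algorithms with non-asymptotic guarantees on both accuracy and robustness. We give one for every population of honest users and every fraction of manipulators. It nearly matches an oracle that knows the population, up to the same unavoidable loss that linear algorithms incur. Its cost is governed by the oracle's learning curve. If that curve decays like $1/n$, then for fixed accuracy $N^{O(\log\log N)}$ users and operations suffice for $N$ products, and no statistical query algorithm has a smaller order of exponent. The cost is polynomial for populations of bounded dual total correlation, and for well-conditioned nonparametric factor models of fixed dimension.

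## 1 Introduction

A collaborative filtering (CF) system predicts a user's ratings from the ratings of others. Anyone can open accounts, so a vendor can place fabricated users in the training data. The system must learn the tastes of honest users without knowing which users are honest.

Yan and Van Roy [1] studied this problem for *linear* algorithms, which average one fixed kernel per training user. They showed that if a fraction $r$ of the data is manipulated, the average distortion over a user's first $n$ predictions is at most $\frac1n\ln\frac1{1-r}$. This does not say that the predictions are accurate. For accuracy they turned to a naive Bayes model. There the guarantee is asymptotic, restricts how manipulators generate data, and presumes that a nonconvex objective is maximized. They left open the design of algorithms with non-asymptotic guarantees of both kinds.

We answer this question without assuming a model of the users. Consider an oracle that knows the distribution of honest ratings. Its *learning curve* records how its predictions for a user improve as it sees more of that user's ratings. We define a number $\Lambda$, a discounted area under this curve. Our main result is that, for fixed accuracy and rating scale,

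$$N^{O\left(\Lambda+\ln\frac1{1-r}\right)}\ \text{users and operations suffice for a total excess loss of about }\ \ln\frac1{1-r}.$$

The loss is measured against the oracle and summed over all $N$ products, in any order. It is about $2.3$ nats when $90\%$ of the users are fake, however large the catalog. The result and its proof have three main consequences.

- Every distribution of bounded dual total correlation can be learned robustly in polynomial time.
- Every population whose learning curve decays like $1/n$ can be learned robustly in time $N^{O(\log\log N)}$. We show that the factor $\log\log N$ is necessary for statistical query algorithms.
- Well-conditioned latent factor models of fixed dimension can be learned robustly in polynomial time. The distribution of tastes is arbitrary and the response functions are unknown.

To our knowledge, these statements are new even for $r=0$, where they concern learning in total variation.

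The idea of the algorithm is as follows. Suppose we have a rough profile for each kind of user. We collect the users who fit a profile, and train a forecaster on them until no low-degree betting strategy can profit against it. If the forecaster were badly wrong about one kind of honest user, a bettor who knew that kind would win a great deal on those users. Wealth is nonnegative, so manipulators cannot cancel the winnings. The forecasts made for such a user are therefore a better profile, and we repeat.

These are complexity results. The constants are large, the general exponent is polynomial in the inverse accuracy, and the guarantee excludes a small fraction of honest users.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 presents the algorithm and the results, and Section 5 concludes. Proofs are in Appendix A.

## 2 Related Work

Besides [1], provable resistance to manipulation has been obtained from reputations [2], from exact low rank when few columns are corrupted [3], and from agreement among honest raters [4]. List-decodable estimation tolerates a dishonest majority [5], and higher moments improve its error [6, 7]. Those results estimate parameters such as a mean, whereas we need the joint distribution of all ratings. Robust distribution learning without regard to running time is studied in [8].

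Without manipulation, mixtures of $L$ binary product distributions can be learned with exponent $O(L^3)$ [9], improved to $O(L^2)$ in [10]. Gatmiry, Kelner and Lee [11] learn Gaussian location mixtures, including mixtures over low-dimensional sets, in quasi-polynomial time. Theirs is the closest method to ours, and we borrow its plan of refining warm starts by low-degree fits. See [12, 13] for recent work on Gaussian mixtures. All of these assume a form for the components.

Austin [14] showed that distributions of small dual total correlation are mixtures of measures close to products in transportation distance. Our Proposition 2 is in that spirit, but it supports approximation in total variation. Curves like our learning curve also govern parallel sampling when the conditional distributions are given [15].

Several of our tools are known: low-degree truncation [16], its use around product states [17], densities built from squares [18, 12], greedy likelihood maximization over a convex hull [19], training forecasters against tests [20, 21], and description-length control of adaptivity [22]. The proof of Theorem 2 uses an argument of Barron and Cover [23]. The proof of Theorem 3 builds on the parity lower bound [24].

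## 3 Model

### 3.1 Ratings Vectors

There are $N\ge2$ products and a set $S$ of $s\ge2$ responses, which may include a question mark for "not rated". The ratings vector of an honest user has an arbitrary probability mass function (PMF) $P$ on $S^N$.

The training data $W=(Y,Z)$ consist of vectors $w^1,\dots,w^M$ in an arbitrary order. With $\alpha=1-r$, the $\alpha M$ vectors in $Y$ are independent draws from $P$. Manipulators choose the vectors in $Z$. They know $P$, $Y$ and the algorithm, but not its coin flips.

The algorithm returns a PMF $\hat P$ and predicts with its conditional distributions. The active user is a fresh draw $X\sim P$. Unlike in [1], this user may decline to rate a product, as honest training users may. Products are presented in any order, which may depend on the user's earlier responses.

We write $x_R$ for the restriction of $x$ to a set $R$, $P(x_R)$ for its marginal probability, and $x_{-i}$ for all coordinates but $i$. Running time counts real arithmetic operations, roots and random draws.

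### 3.2 Distortion Measures

Let TV denote total variation distance and KL denote Kullback–Leibler divergence. For $\epsilon\in(0,1/2]$, we call $\hat P$ **$(r,\epsilon)$-accurate** if some PMF $P'$ satisfies

$$\mathrm{TV}(P,P')\le\epsilon,\qquad \ln\sum_x\frac{P'(x)^2}{\hat P(x)}\le\ln\frac1{1-r}+\epsilon^2. \tag{1}$$

By Jensen's inequality, the second bound also holds for $\mathrm{KL}(P'\|\hat P)$. For $r=0$, Pinsker's inequality then gives $\mathrm{TV}(P,\hat P)\le2\epsilon$.

The term $\ln\frac1{1-r}$ cannot be improved. Suppose the data consist of $1/\alpha$ distinct vectors, repeated equally often. Any one of them could be the honest population, and $\hat P$ gives one of them mass at most $\alpha$. For that population, the logarithm in (1) is at least $\ln\frac1\alpha+2\ln(1-\epsilon)$.

To compare with [1], assign each response a score in $[0,1]$. For PMFs $A$ and $A'$, let $d_n^{\rm RMS}(A,A')$ be the root-mean-square difference of their predicted scores over the first $n$ products, with the history drawn from $A$.

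### 3.3 Learning Curves

A *mask of density $q$* is a random set $R_q$ that contains each product independently with probability $q$. The **learning curve** of $P$ is

$$\ell(q)=\sum_{i=1}^N \mathbb E\, I\big(X_i;X_{-i}\mid X_{R_q\setminus i}\big),$$

where $I$ is mutual information and the expectation is over the mask. The $i$th term is the log loss that the oracle suffers by seeing only a fraction $q$ of the user's other responses. The curve is nonincreasing.

The **complexity** $\Lambda$ of $P$ is the least $\lambda\ge1$ such that

$$\int_0^1\frac{\ell(q)}{\ln\left(e+\frac1{\lambda q}\right)}\,dq\le\lambda. \tag{2}$$

Thus information that can be acquired from a small fraction of the ratings is discounted logarithmically.

## 4 Collaborative Filtering Algorithms

Throughout, $C$ and $c$ denote positive absolute constants.

### 4.1 The Refinement Algorithm

The parameters are integers $\kappa,D_*$ and a number $\delta\le1/4$. Put $D=4000\kappa$ and $T=(Ns+1)^{2D}$. Let $\sigma_*$ be a sufficiently large absolute integer.

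An **anchor** is a product PMF $\rho$ with $\rho_i(a)\ge1/(Ns)$ for all $i,a$. A function has *degree at most $j$* if it is a sum of functions of at most $j$ coordinates each. An **atom** of degree $j$ at $\rho$ is a PMF $\rho g^2$, where $g$ has degree at most $j$ and $\mathbb E_\rho g^2=1$.

A **forecaster** $f$ gives a PMF $f_i=f_i(\cdot\mid x_{<i})$ for every $i$ and every prefix. Its **trace** $f[x]$ is the product PMF whose factors are the $N$ forecasts made along $x$. Given an anchor $\rho$, define the residuals

$$\varphi_{i,a}(x)=\frac{\mathbf 1\{x_i=a\}-f_i(a)}{\sqrt{f_i(a)+\rho_i(a)}}.$$

There are two kinds of **bets** against $f$. A *polynomial bet* is

$$b(x)=\Big(\sum_{|J|\le D}\ \sum_{a\in S^J}c_{J,a}\prod_{i\in J}\varphi_{i,a_i}(x)\Big)^2,\qquad\sum c_{J,a}^2\le1.$$

It is at most $T$, by Cauchy–Schwarz. The *anchor bet* at scale $\sigma$ is

$$b^\circ(x)=\prod_i\Big(1+\sigma^{-1/2}\sum_a\big(\sqrt{\rho_i(a)}-\sqrt{f_i(a)}\big)\varphi_{i,a}(x)\Big).$$

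The algorithm keeps a list $\mathcal R$ of anchors. Initially $\mathcal R$ contains only the uniform PMF, and $\sigma=N$. While $\sigma\ge\sigma_*$, it performs the following stage.

1. **Localize.** Draw a mask $R^m$ of density $1/(D\sigma^2)$ for each training vector. Find a mixture $\nu$ of the anchors, giving each weight at least $1/(4|\mathcal R|)$, such that for every $\rho\in\mathcal R$ the measure
$$\mathcal W_\rho(G)=\frac1M\sum_m\frac{\rho(w^m_{R^m})}{\nu(w^m_{R^m})}\mathbf 1\{w^m\in G\}$$
has total mass at most 2.
2. **Calibrate.** For each $\rho$, find a forecaster $f^\rho$ such that $\int\min(b,T)\,d\mathcal W_\rho\le4$ for every bet $b$ against it.
3. **Refine.** For each $\rho$, draw $\lceil\sigma^D\rceil$ vectors $x$ independently from $\mathcal W_\rho$, normalized. Mix each factor of each trace $f^\rho[x]$ with the uniform PMF, giving the latter weight $1/N$. These products form the new list. Replace $\sigma$ by $\sigma^{0.9}$.

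After the last stage, the algorithm returns a mixture $\hat P$ of atoms of degree $D_*$ at the anchors in $\mathcal R$. It is chosen so that every such atom $Q$ satisfies

$$\frac1M\sum_m\frac{Q(w^m)}{\hat P(w^m)}\le1+4\delta. \tag{3}$$

Lemma 1 shows how to carry out these steps with eigenvector computations.

### 4.2 General Populations

The following theorem is our main result.

**Theorem 1.** *Let $P$ be any PMF on $S^N$, with complexity $\Lambda$. Let $r\in[0,1)$, $\epsilon\in(0,1/2]$, and*

$$B=(Ns)^{C\left(\Lambda+\ln\frac1{1-r}\right)/\epsilon^6}.$$

*Suppose there are at least $B$ honest users. Then, for every strategy of the manipulators, the refinement algorithm with suitable parameters returns an $(r,\epsilon)$-accurate PMF with probability at least $1-\epsilon$. Training takes at most $MB$ operations, and each prediction at most $B$.*

Upper bounds on $\Lambda$ and $r$ suffice to set the parameters. In that case $B$ is computed from the bounds, while (1) holds with the actual $r$.

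**Corollary 1.** *Let $\hat P$ be $(r,\epsilon)$-accurate, and let $x^n$ be the active user's history after $n$ products.*

*(a) For every $t>0$,*

$$\Pr\Big(\max_{n\le N}\ln\frac{P(x^n)}{\hat P(x^n)}\ge\ln\frac1{1-r}+t\Big)\le3e^{-t}+3\epsilon.$$

*(b) If $A=P$, or if $A$ is $(0,\epsilon)$-accurate, then for every $n$,*

$$d_n^{\rm RMS}(A,\hat P)\le\sqrt{\frac1{2n}\ln\frac1{1-r}}+5\sqrt\epsilon.$$

Part (a) bounds the total log loss in excess of the oracle's. In part (b), taking $A=P$ bounds the prediction error. Taking $A$ to be the output on $Y$ alone bounds the RMS distortion of [1].

The undiscounted area $\int_0^1\ell$ is the *dual total correlation* $\mathrm{Ent}(X)-\sum_i\mathrm{Ent}(X_i\mid X_{-i})$, where Ent denotes entropy. This follows from the chain rule and (8) below.

**Corollary 2.** *(a) $\Lambda\le\max(1,\int_0^1\ell)$. (b) If $\gamma\ge2$ and $\ell(q)\le\gamma/q$ for all $q$, then $\Lambda\le C\gamma\ln(\gamma\ln(Ns))$.*

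The hypothesis of (b) holds if the oracle's average excess loss after $n$ random ratings is at most $\gamma/(n+1)$. Indeed, $\mathbb E\,(|R_q\setminus i|+1)^{-1}\le1/(Nq)$.

### 4.3 Latent Factor and Naive Bayes Models

For PMFs $a,b$, let $H(a,b)^2=\sum(\sqrt a-\sqrt b)^2$. For product PMFs, let $h(k,\rho)=\sum_iH(k_i,\rho_i)^2$.

We call $P=\int P_\theta\,d\pi(\theta)$ a **factor model** of dimension $d$ and condition number $\Gamma\ge1$ if $\pi$ is a distribution on a subset of $\mathbb R^d$, each $P_\theta$ is a product PMF, and on that subset

$$\mathrm{KL}(P_\theta\|P_{\theta'})\le\|\theta-\theta'\|^2\le\Gamma\,h(P_\theta,P_{\theta'}).$$

Neither $\pi$ nor the map $\theta\mapsto P_\theta$ is known to the algorithm.

For example, let product $i$ be rated with probability $q_i$ and, if rated, liked with probability $g_i(\langle\theta,v_i\rangle)$. Suppose that on the relevant range the $g_i$ stay away from 0 and 1 and have slopes between two positive constants. Then KL and $h$ are both comparable to $\sum_iq_i\langle\theta-\theta',v_i\rangle^2$. After a linear change of coordinates, $\Gamma$ is a constant, whatever the $q_i$ and $v_i$.

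**Theorem 2.** *For a factor model, the conclusion of Theorem 1 holds with*

$$B=(Ns)^{C\left(d\ln(2\Gamma d)+\ln\frac1{(1-r)\epsilon}\right)}.$$

*For a mixture of $L$ arbitrary product PMFs, it holds with $B=(Ns)^{C\ln\frac L{(1-r)\epsilon}}$.*

The second case includes the naive Bayes model of [1]. The first does not follow from the second. A $d$-dimensional model may have $N^{\Omega(d)}$ distinguishable types, so treating it as a finite mixture gives an exponent of order $d\ln N$.

### 4.4 A Lower Bound

A *statistical query* algorithm with tolerance $\tau$ accesses $P$ by submitting functions with values in $[-1,1]$. It receives their means to within $\tau$.

**Theorem 3.** *Let $S=\{0,1\}$ and $r=0$. Fix a sufficiently large $\gamma$, and let $N$ be large. Suppose a statistical query algorithm returns $\hat P$ with $\mathrm{TV}(P,\hat P)\le1/4$, with probability at least $1/2$, for every $P$ with $\ell(q)\le\gamma/q$. Then it makes more than $N^{c\gamma\ln\ln N}$ queries or has tolerance below $N^{-c\gamma\ln\ln N}$.*

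For fixed $\epsilon$, this matches the exponent from Theorem 1 and Corollary 2(b) up to a constant factor. It is a bound for a restricted model of computation. Our own algorithm leaves that model in Step 3, where it reads individual vectors.

### 4.5 Discussion

The discount in (2) comes from comparing two quantities. An anchor with error of order $D\sigma$ describes a user about as well as a fraction $1/(D\sigma)$ of that user's ratings would. If the other ratings carry $J$ further nats about the user's tastes, similar users make up a share of about $\alpha e^{-J}$ of $\mathcal W_\rho$. A bet of degree $D$ against a poor forecaster wins $\sigma^{\Omega(D)}$ on these users. It is therefore noticed once $D$ exceeds a multiple of $(J+\ln\frac1\alpha)/\ln\sigma$. Large errors are cheap to detect.

## 5 Conclusion

The robustness of linear CF algorithms is compatible with near-oracle accuracy for every population, at a cost that can be read from its learning curve.

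Several questions remain. We have not optimized the dependence on $\epsilon$ or the number of users. We also predict responses as honest users actually give them. Predicting the ratings that users choose to withhold requires assumptions on why they are withheld.

## A Proofs

We use the standard facts that $H^2$ is jointly convex, $\mathrm{TV}\le H$, and $H^2\le\mathrm{KL}$. For any PMF $\mu$ and product PMF $k$, define

$$\mathcal E(\mu,k)=\sum_i\mathbb E_\mu H\big(\mu(X_i=\cdot\mid X_{-i}),k_i\big)^2.$$

By convexity, no term increases if we condition on only part of $X_{-i}$. Also, $\mathcal E(\mu,\rho)\le2\mathcal E(\mu,k)+2h(k,\rho)$.

### A.1 Results for the Refinement Algorithm

Proposition 1 gives a condition under which the algorithm succeeds. Lemmas 1–4 prepare for it.

**Lemma 1.** *Suppose $D_*\ge D$ and $\kappa\ge\ln(1/\delta)$. Let $B_0=(Ns)^{CD_*}$. The algorithm can be run in $MB_0$ operations, and any marginal probability of $\hat P$ computed in $B_0$ operations. The ratios $\rho/\nu$ and $Q/\hat P$ are at most $B_0$. All lists, mixtures and forecasters are determined by a record of at most $B_0$ bits.*

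*Proof.* The values of $\ln\sigma$ sum to at most $10\ln N$, so always $|\mathcal R|\le N^{20D}$. For $0\le y\le U$, $U\ge1$ and $0\le\beta\le1/2$,

$$\ln(1-\beta+\beta y)\ge\beta(y-1)-\beta^2U^2. \tag{4}$$

*Final step.* Let $\bar\rho$ be the uniform mixture of the anchors. Start with $\hat P=\bar\rho$; the updates will preserve $\hat P\ge\delta\bar\rho$. Expanding $g$ in an orthonormal product basis of $L^2(\rho)$ shows that $g^2\le(Ns+1)^{2D_*}$. Hence every mixture of atoms satisfies $Q/\hat P\le U:=|\mathcal R|(Ns+1)^{2D_*}/\delta$.

For each anchor, the left side of (3) is a quadratic form in $g$. Approximate top eigenvectors, rounded to $O(\log U)$ bits per entry, give an atom $Q$ within $\delta$ of the maximum. If its value is below $1+3\delta$, stop. Otherwise replace $\hat P$ by

$$(1-\beta)\hat P+\beta\big(\delta\bar\rho+(1-\delta)Q\big),\qquad\beta=\delta/(2U^2).$$

Since $(1-\delta)(1+3\delta)\ge1+\delta$, (4) shows that the average log-likelihood rises by at least $\delta^2/(4U^2)$. It starts at or above $-N\ln(Ns)$ and never exceeds 0. This bounds the number of updates.

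*Step 1* is the same procedure on the masked vectors, with degree 0 and with $1/4$ in place of $\delta$.

*Step 2.* We first check that every bet is the last term of a nonnegative supermartingale $b_0,\dots,b_N$ under $f$, with $b_0\le1$. For the anchor bet, take the partial products. For a polynomial bet, put $\Phi_i=(1,\varphi_{i,\cdot})\in\mathbb R^{1+s}$. The residuals have mean zero, and the variance of $\sum_ac_a\varphi_{i,a}$ is at most $\sum_ac_a^2$. So $\mathbb E_{f_i}\Phi_i\Phi_i^\top\preceq \mathrm{Id}$. View $c$ as a sparse tensor in $(\mathbb R^{1+s})^{\otimes N}$, and let $b_i$ be the squared norm of its contraction with $\Phi_1,\dots,\Phi_i$. Then $\mathbb E_{f_i}b_i\le b_{i-1}$, as required.

Start with the uniform forecaster. By an eigenvector computation and a direct check of $b^\circ$, find a bet with rounded coefficients whose value $\int\min(b,T)\,d\mathcal W_\rho$ is within 1 of the maximum. If the value is below 3, stop. Otherwise put $\beta=1/(4T^2)$ and $z_i=1-\beta+\beta b_i$, and replace $f$ by

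$$f'_i(a\mid x_{<i})\propto f_i(a\mid x_{<i})\,z_i(x_{<i},a).$$

The normalizer is at most $z_{i-1}$, so the likelihood of each $x$ is multiplied by at least $z_N(x)$. By (4), the $\mathcal W_\rho$-weighted log-likelihood rises by at least $\beta-2\beta^2T^2=1/(8T^2)$. It lies in $[-2N\ln s,0]$, so there are at most $16T^2N\ln s$ updates. The trace $f'[x]$ is computed from $x$ and $f[x]$ alone, so evaluation costs add across updates.

The record lists the chosen atoms and bets, and the vectors drawn in Step 3. Marginals of $\rho g^2$ are computed by expanding $g^2$ into functions of at most $2D_*$ coordinates. ∎

**Lemma 2.** *For any PMF $\mu$ and fully supported product PMF $\rho$, some atom $Q$ of degree $j$ at $\rho$ satisfies $H(\mu,Q)^2\le2\mathcal E(\mu,\rho)/(j+1)$. If $\mu$ is a product PMF, it also satisfies $H(\mu,Q)^2\le2e^{h(\mu,\rho)}2^{-j}$.*

*Proof.* Let $F=\sqrt{\mu/\rho}$, a unit vector in $L^2(\rho)$. Let $F'$ be its projection onto degree at most $j$, and put $g=F'/\|F'\|$. Then

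$$H(\mu,\rho g^2)^2=2-2\,\mathbb E_\rho F|g|\le2-2\|F'\|\le2\|F-F'\|^2.$$

The orthogonal decomposition by sets of coordinates gives $(j+1)\|F-F'\|^2\le\sum_i\mathbb E_\rho\mathrm{Var}_iF$. With $m_i=\mu(\cdot\mid X_{-i})$,

$$\mathbb E_\rho\mathrm{Var}_iF=\mathbb E_\mu\Big[1-\Big(\sum_a\sqrt{m_i(a)\rho_i(a)}\Big)^2\Big]\le\mathbb E_\mu H(m_i,\rho_i)^2.$$

This proves the first bound. If $\mu$ is a product, $\|F-F'\|^2$ is the probability that a sum $V$ of independent Bernoulli variables exceeds $j$, where the $i$th mean is at most $H(\mu_i,\rho_i)^2$. Now use $\mathbb E\,2^V\le e^{h(\mu,\rho)}$. ∎

The next lemma is the central step. It says that a forecaster either improves on the anchor or loses heavily to a bet.

**Lemma 3.** *Let $\sigma\ge\sigma_*$, $\mathcal E(\mu,k)\le D$ and $h(k,\rho)\le D\sigma$. For every forecaster $f$, there is a convex combination $\bar b$ of polynomial bets such that, with probability at least $0.8$ over $X\sim\mu$,*

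$$h(k,f[X])\le D\sigma^{0.9}/4\qquad\text{or}\qquad b^\circ(X)+\bar b(X)\ge\sigma^{D/5}.$$

*Proof.* Constants in this proof do not depend on $\sigma_*$. Put $\lambda=\sigma^{-1/2}$, $t=\sigma^{-1/10}$ and $m_i=\mu(X_i=\cdot\mid X_{<i})$. Dropping the index $i$, define functions on $S$ by

$$u=\frac{\sqrt k-\sqrt\rho}{\sqrt{f+\rho}}\ge-1,\qquad\bar u=\min(u,2),\qquad v=\frac{\sqrt\rho-\sqrt f}{\sqrt{f+\rho}}\in[-1,1].$$

Also define

$$\xi=\bar u(X_i)-\mathbb E_fu,\qquad\zeta=v(X_i)-\mathbb E_fv,\qquad\omega=H(k,\rho)^2+H(k,f)^2+H(k,m)^2.$$

We have $\mathbb E_fu^2\le H(k,\rho)^2\le2$ and $\mathbb E_fv^2\le H(\rho,f)^2\le2\omega$. In particular $|\xi|\le4$ and $|\zeta|\le2$. The anchor bet is $b^\circ=\prod_i(1+\lambda\zeta_i)$.

*Drift under $k$.* We claim that at each symbol

$$k(\bar u+v)-f(u+v)\ge t(\sqrt k-\sqrt f)^2-4t^3(\sqrt k-\sqrt\rho)^2. \tag{5}$$

Let $y=u+v=(\sqrt k-\sqrt f)/\sqrt{f+\rho}$, and note that $\bar u+v\ge\min(y,1)$. If $y>1$, the left side is at least $k-\sqrt f(\sqrt k-\sqrt f)\ge(\sqrt k-\sqrt f)^2$. If $y\le1$, it is at least

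$$(k-f)y=(\sqrt k-\sqrt f)^2\,\frac{\sqrt k+\sqrt f}{\sqrt{f+\rho}}\ge0.$$

This proves (5) unless the last fraction is below $t$. In that case, since $t\le1/4$, we have $\sqrt k+\sqrt f\le\frac43t\sqrt\rho\le\frac13\sqrt\rho$. Hence $|\sqrt k-\sqrt f|\le2t(\sqrt\rho-\sqrt k)$, and the right side of (5) is nonpositive.

*Drift under $m$.* For PMFs $a,a'$ and any function $g$,

$$\mathbb E_ag^2\le2\mathbb E_{a'}g^2+2\|g\|_\infty^2H(a,a')^2,\qquad|\mathbb E_ag-\mathbb E_{a'}g|\le H(a,a')\sqrt{2\mathbb E_ag^2+2\mathbb E_{a'}g^2}.$$

By the first inequality, $\bar u$ and $v$ have second moments at most $C\omega$ under both $k$ and $m$. Thus $\mathbb E_m\xi^2+\mathbb E_m\zeta^2\le C\omega$. By the second, replacing $k$ with $m$ changes the mean of $\bar u+v$ by at most $CH(k,m)\sqrt\omega$. Summing (5) over symbols therefore gives

$$\mathbb E_m(\xi+\zeta)\ge tH(k,f)^2-4t^3H(k,\rho)^2-C\lambda\omega-CH(k,m)^2/\lambda. \tag{6}$$

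*Concentration.* Let $y_i$ be adapted variables with $|y_i|\le4$, and let $\mathbb E_i$ denote expectation given the past. Since $e^{-\lambda y_i}\le1-\lambda y_i+\lambda^2y_i^2$, the variable $\exp\sum_i(-\lambda y_i+\lambda\mathbb E_iy_i-\lambda^2\mathbb E_iy_i^2)$ has mean at most 1. So with probability at least $1-e^{-6}$,

$$\sum_iy_i\ge\sum_i\big(\mathbb E_iy_i-\lambda\mathbb E_iy_i^2\big)-6/\lambda. \tag{7}$$

Assign each coordinate independently and uniformly to one of $D$ groups $G_1,\dots,G_D$, revealing the group of $i$ together with $X_i$. Put

$$F_j=\sum_{i\in G_j}\sum_a\big(\sqrt{k_i(a)}-\sqrt{\rho_i(a)}\big)\varphi_{i,a}(X)\ge\sum_{i\in G_j}\xi_i.$$

Apply (7) to $y_i=\mathbf 1\{i\in G_j\}\xi_i$ for each $j$. Apply it also to $y_i=\lambda^{-1}\ln(1+\lambda\zeta_i)$, which satisfies $y_i\ge\zeta_i-\lambda\zeta_i^2$ and $|y_i|\le2|\zeta_i|$. Write $\Omega=\sum_i\omega_i$. By Markov's inequality, the following hold together with probability at least $1-3e^{-6}-0.05>0.9$:

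- $DF_j\ge\sum_i\mathbb E_{m_i}\xi_i-C\lambda\Omega-6D/\lambda$ for at least half of the $j$;
- $\lambda^{-1}\ln b^\circ\ge\sum_i\mathbb E_{m_i}\zeta_i-C\lambda\Omega-6/\lambda$;
- $\sum_iH(k_i,m_i)^2\le20D$.

Suppose in addition that $h:=h(k,f[X])>D\sigma^{0.9}/4$ and $b^\circ<\sigma^{D/5}$. Then $\Omega\le C\sigma^{0.1}h$. Adding the first two inequalities and using (6), we find for at least half of the $j$ that

$$DF_j\ge\sigma^{-0.1}h-4D\sigma^{0.7}-C\sigma^{-0.4}h-CD\sigma^{0.5}\ln\sigma\ge D\sigma^{0.8}/8.$$

*The bet.* The coefficient vector of $F_j$ has squared norm $V_j=\sum_{i\in G_j}H(k_i,\rho_i)^2$. The groups are disjoint, so

$$b_G=\prod_{j=1}^D\frac{\sigma+F_j^2}{\sigma+V_j}$$

is a convex combination of polynomial bets. Since $\sum_jV_j\le D\sigma$, its denominator is at most $(2\sigma)^D$. In the situation above, therefore,

$$b_G\ge2^{-D}(\sigma^{0.6}/64)^{D/2}\ge2\sigma^{D/5}.$$

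Let $\bar b$ be the average of $b_G$ over the groupings. For a set of $x$ of $\mu$-measure at least $0.8$, the three listed inequalities hold for at least half of the groupings. Every such $x$ satisfies one of the two alternatives. ∎

A **representation** of $P$ is a decomposition $P=\int P_\theta\,d\pi(\theta)$ together with product PMFs $k^\theta$. The $P_\theta$ need not be products. For a mask $R$ of density $q$, put

$$\iota_\theta(q)=\mathbb E_R\,\mathbb E_{X\sim P_\theta}\ln\frac{P_\theta(X\mid X_R)}{P(X\mid X_R)}.$$

This is $\mathrm{KL}(P_\theta\|P)$ minus the expected divergence between the marginals on $R$. It is nonnegative and nonincreasing in $q$. We call $\theta$ **$\kappa$-regular** if

$$\mathcal E(P_\theta,k^\theta)\le\kappa\qquad\text{and}\qquad\iota_\theta(q)\le\kappa\ln\Big(e+\frac1{\kappa q}\Big)\ \text{ for all }q\in(0,1].$$

**Lemma 4.** *Let $\theta$ be $\kappa$-regular, $\kappa\ge\ln(1/\alpha)$, $\sigma\ge\sigma_*$ and $h(k^\theta,\rho)\le D\sigma$. Let $R$ have density $q=1/(D\sigma^2)$, and suppose $\mathbb E_{P_\theta}[\nu(X_R)/P(X_R)]\le\sigma^{2\kappa}$. Then every set $G$ with $P_\theta(G)\ge0.1$ satisfies*

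$$\alpha\,\mathbb E_P\Big[\frac{\rho(X_R)}{\nu(X_R)}\mathbf 1_G(X)\Big]\ge2\sigma^{-D/10}.$$

*Proof.* Let $\mu=P_\theta$. Each of the following events has probability at least $0.99$ when $X\sim\mu$.

First, $\mu(X\mid X_R)\le e^{100}\sigma^{300\kappa}P(X\mid X_R)$. Indeed, the positive part of the log ratio has mean at most $\iota_\theta(q)+1\le3\kappa\ln\sigma+1$.

Second, $\rho(X_R)\ge\mu(X_R)/4$. Lemma 2 with $j=0$, applied to the marginals on $R$, gives $\mathbb E_RH(\mu_R,\rho_R)^2\le2q\,\mathcal E(\mu,\rho)\le8/\sigma$. The event fails with probability at most four times this.

Third, $\nu(X_R)\le100\sigma^{2\kappa}P(X_R)$, by Markov's inequality.

On the intersection of these events,

$$P(x)\,\rho(x_R)/\nu(x_R)\ge\mu(x)\,e^{-100}\sigma^{-302\kappa}/400.$$

The intersection meets $\{X\in G\}$ with probability at least $0.07$. The claim follows because $\alpha\ge e^{-\kappa}$ and $D/10=400\kappa$. ∎

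**Proposition 1.** *Let $\delta=\epsilon^2/20$ and $\kappa\ge\ln\frac1{\alpha\delta^2}$. Suppose $P$ has a representation in which the $\kappa$-regular $\theta$ have $\pi$-measure at least $1-\delta$. Take $D_*=\lceil8\sigma_*D/\delta\rceil$, or $D_*=2\sigma_*D$ if $P_\theta=k^\theta$ for all $\theta$. If $\alpha M\ge B_0^6$, the output is $(r,\epsilon)$-accurate with probability at least $1-\epsilon$.*

*Proof.* *Sampling error.* We will use at most $B_0$ functions of a vector and its mask. They take values in $[0,B_0]$ and are determined by $\theta$ and the record. Fix $\theta$. By Hoeffding's inequality and a union bound over all possible records, their averages over honest users are all within $1/B_0$ of their means, except with probability $e^{-\kappa}/2$. This covers every way in which manipulators can affect the record. The functions are nonnegative, so manipulated vectors can only increase their sums.

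*One stage.* Draw $\theta\sim\pi$ independently of the run. Call $\theta$ *served* if the nearest anchor $\rho$ in the current list has $h(k^\theta,\rho)\le D\sigma$. Every $\theta$ is served initially, since $h\le2N$.

Suppose $\theta$ is regular and served. The mean of $\mathbb E_{P_\theta}[\nu(X_R)/P(X_R)]$ over $\pi$ is at most 1. So the hypothesis of Lemma 4 on $\nu$ fails on a set of $\pi$-measure at most $\sigma^{-2\kappa}$. Assume it holds, and that the sampling errors are as above.

Let $G_1$ and $G_2$ be the sets defined by the first and second alternatives of Lemma 3, for $\mu=P_\theta$, $k=k^\theta$ and $f=f^\rho$. By Lemma 4, for $j=1,2$,

$$P_\theta(G_j)\ge0.1\quad\Longrightarrow\quad\mathcal W_\rho(G_j)\ge2\sigma^{-D/10}-1/B_0\ge\sigma^{-D/10}.$$

Since $T\ge\sigma^{D/5}$, Step 2 and Markov's inequality give $\mathcal W_\rho(G_2)\le8\sigma^{-D/5}<\sigma^{-D/10}$. Hence $P_\theta(G_2)<0.1$, and Lemma 3 gives $P_\theta(G_1)\ge0.7$. It follows that $\mathcal W_\rho(G_1)\ge\sigma^{-D/10}$.

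Step 3 therefore draws a vector in $G_1$, except with probability $\exp(-\sigma^{0.9D}/2)\le\sigma^{-2\kappa}$. Mixing with the uniform PMF moves its trace by at most $\sqrt2$ in the metric $\sqrt h$. The resulting anchor $\rho'$ has $h(k^\theta,\rho')\le D\sigma^{0.9}$, so $\theta$ is still served.

*All stages.* Successive values of $\sigma$ decrease by a factor of at least 2 and are at least $\sigma_*$. So the probability that $\theta$ is regular but ends unserved is at most $e^{-\kappa}/2+2\sum\sigma^{-2\kappa}\le\delta^2$. By Markov's inequality, with probability at least $1-\delta$ over the run, the $\theta$ that are irregular or unserved have $\pi$-measure at most $2\delta$.

*Final step.* Every other $\theta$ has an anchor with $h(k^\theta,\rho)\le D\sigma_*$, and hence $\mathcal E(P_\theta,\rho)\le4D\sigma_*$. For either choice of $D_*$, Lemma 2 gives an atom $Q_\theta$ with $H(P_\theta,Q_\theta)^2\le\delta$. Use the first anchor as $Q_\theta$ for the exceptional $\theta$, and put $Q=\int Q_\theta\,d\pi$. By convexity, $H(P,Q)^2\le5\delta$.

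The mixture $Q$ satisfies (3) and is determined by the record. Applying the sampling bound once more, with probability at least $1-\delta$ we have $\alpha\,\mathbb E_P[Q/\hat P]\le1+5\delta$.

Let $P'=\sqrt{PQ}/\sum\sqrt{PQ}$. Since $P'\ge\min(P,Q)$, we have $\mathrm{TV}(P,P')\le\mathrm{TV}(P,Q)\le\sqrt{5\delta}\le\epsilon$. Finally,

$$\sum_x\frac{P'(x)^2}{\hat P(x)}\le\frac{1+5\delta}{\alpha(1-5\delta/2)^2}\le\frac{e^{\epsilon^2}}\alpha.\qquad∎$$

### A.2 Results for General Populations

We now show that every population has a regular representation, whether or not it was generated by latent variables.

Let $U_1,\dots,U_N$ be independent and uniform on $[0,1]$. Conditioning on $U_i$ shows that, for any function $F$,

$$\mathbb E\sum_{i:\,a<U_i\le b}F\big(i,\{j:U_j<U_i\}\big)=\int_a^b\sum_i\mathbb E\,F(i,R_q\setminus i)\,dq. \tag{8}$$

**Proposition 2.** *Every $P$ has a representation in which, for all $\kappa\ge\Lambda$, the $\theta$ that are not $\kappa$-regular have $\pi$-measure at most $C\sqrt{\Lambda/\kappa}$.*

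*Proof.* Draw $X\sim P$ and an independent mask $A$ of density $1/2$. Obtain $\tilde X$ from $X$ by resampling the coordinates in $A$ given those in $A^c$. Given $A$, the vector $\tilde X$ has law $P$, and $X_A$ and $\tilde X_A$ are conditionally independent given $X_{A^c}$.

Let $\theta=(A,\tilde X_A)$, and let $P_\theta$ be the law of $X$ given $\theta$. Define

$$k^\theta_i=P\big(X_i=\cdot\mid X_{A\setminus i}=\tilde X_{A\setminus i}\big).$$

*Closeness to a product.* Consider three more laws for coordinate $i$:

$$m_i=P_\theta(\cdot\mid X_{-i}),\qquad m_i'=P(\cdot\mid X_{A^c\setminus i}),\qquad m_i''=P(\cdot\mid\tilde X_{-i}).$$

By the definition of the learning curve,

$$\sum_i\mathbb E\,\mathrm{KL}(m_i''\|k_i^\theta)=\sum_i\mathbb E\,\mathrm{KL}(m_i''\|m_i')=\ell(1/2).$$

For fixed $A$, we have $\mathbb E\,\mathrm{KL}(m_i\|m_i')=I(X_i;X_{A\setminus i},\tilde X_A\mid X_{A^c\setminus i})$. If $i\in A$, conditional independence makes this equal to $I(X_i;X_{-i}\mid X_{A^c})$. If $i\notin A$, conditional independence bounds it by

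$$I(X_i;X_A\mid X_{A^c\setminus i})+I(X_i;\tilde X_A\mid X_{A^c\setminus i})=2I(X_i;X_{-i}\mid X_{A^c\setminus i}).$$

Thus $\sum_i\mathbb E\,\mathrm{KL}(m_i\|m_i')\le2\ell(1/2)$. The triangle inequality for $H$ gives $\mathbb E\,\mathcal E(P_\theta,k^\theta)\le12\,\ell(1/2)$. Restricting (2) to $[1/4,1/2]$ shows that $\ell(1/2)\le8\Lambda$. So the first condition of regularity fails with probability at most $96\Lambda/\kappa$.

*Remaining information.* The mean of $\iota_\theta(q)$ is $\mathbb E_{A,R}\,I(\tilde X_A;X\mid X_R)$. For fixed $A$ and $R$,

$$I(\tilde X_A;X\mid X_R)\le\mathrm{Ent}(\tilde X_A\mid X_{R\cap A^c})-\mathrm{Ent}(\tilde X_A\mid X_{A^c})=I(X_A;X_{A^c}\mid X_{R\cap A^c}).$$

Realize $A^c=\{i:U_i\le1/2\}$ and $R\cap A^c=\{i:U_i\le q/2\}$. Apply the chain rule in increasing order of $U_i$, and enlarge $X_A$ to $X_{-i}$ in each term. By (8),

$$\mathbb E\,\iota_\theta(q)\le\int_{q/2}^1\ell. \tag{9}$$

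Let $q_j=e^{-2^j}/\kappa$ for $j\ge0$. Monotonicity of $\iota_\theta$ gives

$$\sup_q\frac{\iota_\theta(q)}{\ln(e+1/(\kappa q))}\le2\sum_j2^{-j}\iota_\theta(q_j).$$

For each $q$,

$$\sum_{j:\,q_j\le2q}2^{-j}\le\frac2{\max\left(1,\ln\frac1{2\kappa q}\right)}\le\frac6{\ln(e+1/(\kappa q))}\le\frac{6(1+\ln(\kappa/\Lambda))}{\ln(e+1/(\Lambda q))}.$$

By (9) and (2), the supremum has mean at most $12\Lambda(1+\ln(\kappa/\Lambda))\le24\sqrt{\kappa\Lambda}$. Markov's inequality completes the proof. ∎

**Proof of Theorem 1.** Take $\delta=\epsilon^2/20$ and $\kappa=\lceil C\Lambda/\delta^2+\ln\frac1{\alpha\delta^2}\rceil$. Apply Proposition 2, Proposition 1 and Lemma 1. We have $D_*=O(\kappa/\delta)=O((\Lambda+\ln\frac1\alpha)/\epsilon^6)$. ∎

**Proof of Corollary 1.** (a) Under $P'$, the ratio $P'(x^n)/\hat P(x^n)$ is a submartingale whose final mean is at most $e^{\epsilon^2}/\alpha$. By Doob's inequality, it reaches $e^t/(2\alpha)$ with $P'$-probability at most $3e^{-t}$. Under $P$ this probability is larger by at most $\epsilon$.

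Let $G$ be the event that $P(x^n)>2P'(x^n)$ for some $n$. Stopping at the first such $n$ gives $P(G)\ge2P'(G)$, so $P(G)\le2\epsilon$. Outside these two events, the maximum in (a) is below $\ln\frac1\alpha+t$.

(b) In both cases $\mathrm{TV}(A,P')\le3\epsilon$. Predicted scores differ by at most the total variation distance between the predictive PMFs. At each step, the mean of that distance for $A$ and $P'$ is at most $6\epsilon$ under $A$. So $d_n^{\rm RMS}(A,P')\le\sqrt{6\epsilon}$.

The chain rule and Pinsker's inequality give $d_n^{\rm RMS}(P',\hat P)^2\le(\ln\frac1\alpha+\epsilon^2)/(2n)$. Drawing the history from $A$ instead adds at most $3\epsilon$. The triangle inequality finishes the proof. ∎

**Proof of Corollary 2.** Part (a) holds because the denominator in (2) is at least 1. For (b), use $\ell\le N\ln s$ below $q=1/(Ns)$, and split the remaining range at $1/\lambda$. The integral in (2) is then at most $1+\gamma(1+\ln\ln(Ns))+\gamma\ln\lambda$. This is at most $\lambda$ when $\lambda=C\gamma\ln(\gamma\ln(Ns))$. ∎

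### A.3 Results for Latent Factor and Naive Bayes Models

**Lemma 5.** *In a factor model, $\mathbb E_\pi e^{\iota_\theta(q)}\le e^2(49\Gamma d/q)^{2d}$.*

*Proof.* Partition $\mathbb R^d$ into cubes of diameter 1, and let $\square(\theta)$ be the cube containing $\theta$. Form a net by choosing one parameter from each cube that contains any. The net is finite because $h\le2N$. Put $K(\theta,\theta')=\exp(-q\|\theta-\theta'\|^2/(4\Gamma))$. Summing one coordinate at a time gives, for every $\theta$,

$$\sum_{\square}\sup_{\theta'\in\square}K(\theta,\theta')\le V:=(49\Gamma d/q)^{d/2}.$$

Let $\hat\theta$ maximize $P_{\theta'}(X_R)$ over the net, and let $\Pi$ be its law when $X\sim P$. In the following, $\mathbb E_\theta$ refers to $X\sim P_\theta$ and the mask. By independence,

$$\mathbb E_\theta\sqrt{P_{\theta'}(X_R)/P_\theta(X_R)}\le e^{-qh(P_\theta,P_{\theta'})/2}\le K(\theta,\theta')^2.$$

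So the sum over the net of $\sqrt{P_{\theta'}(X_R)/P_\theta(X_R)}\big/K(\theta,\theta')$ has mean at most $V$. Keep only the term $\hat\theta$, and bound its likelihood below by that of the net point in $\square(\theta)$. That point has divergence at most 1 from $\theta$. Taking logarithms and using Jensen's inequality gives

$$\mathbb E_\theta\ln\big(1/K(\theta,\hat\theta)\big)\le\ln V+\tfrac12.$$

Gibbs' and Jensen's inequalities now give

$$\mathrm{Ent}_\theta(\hat\theta)\le2\ln V+\tfrac12,\qquad\mathbb E_\theta\ln\Pi(\hat\theta)\le\ln V+\tfrac12+\ln\sum_{\theta'}K(\theta,\theta')\Pi(\theta').$$

By convexity, $\mathrm{KL}(P_\theta\|P)\le1-\ln\pi(\square(\theta))$. By data processing, the expected divergence between the marginals on $R$ is at least $-\mathrm{Ent}_\theta(\hat\theta)-\mathbb E_\theta\ln\Pi(\hat\theta)$. Therefore

$$e^{\iota_\theta(q)}\le e^2V^3\,\frac{\sum_{\theta'}K(\theta,\theta')\Pi(\theta')}{\pi(\square(\theta))}.$$

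Integrating cube by cube, the last fraction has $\pi$-mean at most $V$. ∎

**Proof of Theorem 2.** Use the given decomposition with $k^\theta=P_\theta$, so that $\mathcal E(P_\theta,k^\theta)=0$.

For a factor model, apply Lemma 5 and Markov's inequality at $q=2^{-j}$, $j\ge1$, with failure probability $\delta2^{-j}$. By monotonicity, outside a set of $\pi$-measure $\delta$,

$$\iota_\theta(q)\le Cd\ln(2\Gamma d/q)+\ln(1/\delta)\qquad\text{for all }q.$$

Since $\ln(1/q)\le\ln\kappa+\ln(e+1/(\kappa q))$, these $\theta$ are $\kappa$-regular whenever $\kappa\ge C(d\ln(2\Gamma d)+\ln(1/\delta))$, with a larger $C$.

For a finite mixture, $\iota_\theta(q)\le\ln(1/\pi(\theta))$. This is at most $\ln(L/\delta)$ outside a set of measure $\delta$.

In both cases, apply Proposition 1 with $D_*=2\sigma_*D=O(\kappa)$. ∎

### A.4 Proof of Theorem 3

The construction places one hard subpopulation at each of many scales. Each has a small weight, so that it adds little to the learning curve.

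*Codes.* Let $j$ range over the integers between $\sqrt{\ln N}$ and $\frac14\log_2N$. Put

$$u=\sum_j1/j\sim\tfrac12\ln\ln N,\qquad t=\lfloor c_0\gamma u\rfloor,\qquad m_j=2^j,\qquad k_j=2tj,$$

where $c_0$ is a small constant. There is a binary linear code $\mathcal C_j$ of length $m_j$ and dimension $k_j$, with distance at least $m_j/4$ and dual distance greater than $t$. Indeed, a random generator matrix fails with probability at most $2^{k_j}e^{-m_j/8}+(m_j+1)^t2^{-k_j}<1$.

*The population.* A user has label $j$ with probability $1/(ju)$. The $b$th binary digit of the label, $b=0,1,\dots$, is repeated on a fixed block of $n_b=2^b\lceil\sqrt N\rceil$ coordinates. This leaves at least $N/2$ free coordinates.

For each $j$, choose a secret tuple $G_j$ of $m_j$ distinct free coordinates and a secret shift $z_j\in\{0,1\}^{m_j}$, both uniformly. Given label $j$, with probability $1/2$ the coordinates in $G_j$ are uniform on $\mathcal C_j+z_j$. Otherwise they are independent fair bits. The other free coordinates are always independent fair bits. Let $\ell_j$ be the learning curve conditional on label $j$.

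*The learning curve.* The label coordinates contribute at most $\sum_bn_b(1-q)^{n_b-1}\le C/q$. A mask misses some block with probability at most $\sum_b1/(qn_b)\le2/(q\sqrt N)$, and at most $2N^{1/4}$ free coordinates depend on any others. Hence

$$\ell(q)\le C/q+\sum_j\ell_j(q)/(ju).$$

Put $y_j=qm_j/k_j$. Trivially $q\ell_j(q)\le k_jy_j$. For a second bound, condition on label $j$, and let $\Theta$ record whether a codeword was used and which one. The coordinates are independent given $\Theta$, so $I(X_i;X_{-i}\mid X_{R\setminus i})\le I(X_i;\Theta\mid X_{R\setminus i})$. By monotonicity, (8) and the chain rule,

$$\frac q2\,\ell_j(q)\le\int_{q/2}^1\ell_j\le\mathbb E\,\mathrm{Ent}(\Theta\mid X_{R_{q/2}})\le1+k_j2^{k_j}e^{-qm_j/8}.$$

The last step is a union bound over nonzero codewords that vanish on the mask. Using this bound for $y_j\ge16$ and the trivial one otherwise gives $q\ell_j(q)\le2+Ck_j\min(y_j,1/y_j)$.

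The $y_j$ grow geometrically, and $k_j/(ju)=2t/u$. So $q\ell(q)\le C(1+t/u)$. This is at most $\gamma$ when $c_0$ is small and $\gamma$ is large.

*Queries.* Let $P_0$ have the same labels, with all free coordinates fair and independent. For a query $F$, let $\hat F_j$ be the Fourier transform of its restriction to label $j$. Write $G_j(v)$ for the coordinates of $G_j$ in the support of $v$. Then

$$\mathbb E_PF-\mathbb E_{P_0}F=\frac12\sum_j\frac1{ju}\sum_{v\in\mathcal C_j^\perp\setminus\{0\}}(-1)^{\langle v,z_j\rangle}\hat F_j(G_j(v)).$$

Averaging over $z_j$ makes the inner terms orthogonal. Each set $G_j(v)$ has more than $t$ elements. A fixed set of that size lies in $G_j$ with probability at most $(2m_j/N)^t\le N^{-t/2}$. By Parseval's identity and Jensen's inequality, the displayed difference has second moment at most $N^{-t/2}$.

Suppose the algorithm makes at most $N^{t/8}$ queries, with tolerance at least $N^{-t/8}$. Answer them according to $P_0$. With probability at least $1-N^{-t/8}$, all the answers are valid for $P$. The output $\hat P$ of this run is independent of the secrets.

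Let $G$ be the set of vectors that carry a label $j$ and whose restriction to $G_j$ lies in $\mathcal C_j+z_j$. Then $P(G)\ge1/2$, while $\mathbb E\,\hat P(G)\le\max_j2^{k_j-m_j}=o(1)$. So $\mathrm{TV}(P,\hat P)>1/4$ with probability $1-o(1)$. Hence the algorithm fails for some choice of the secrets. ∎

## B Table of Notation

| Notation | Description |
|---|---|
| $N,s,M$ | Numbers of products, responses and training users |
| $r,\alpha$ | Fractions of manipulated and honest users |
| $P,\hat P$ | Honest population and learned PMF |
| $R_q$ | Mask of density $q$ |
| $\ell,\Lambda$ | Learning curve and complexity |
| $H,h$ | Hellinger distance, and the sum of its squares over coordinates |
| $\mathcal E(\mu,k)$ | Distance from the conditionals of $\mu$ to the product $k$ |
| $\rho,\mathcal R,\mathcal W_\rho$ | Anchor, list of anchors, and data localized at an anchor |
| $f[x],b,b^\circ$ | Trace of a forecaster, a bet, and the anchor bet |
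| $D,D_*,\sigma$ | Degree of bets, degree of atoms, and scale of a stage |
| $\iota_\theta(q)$ | Information about $\theta$ left after a mask of density $q$ |
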